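# A short memory of gradient differences cannot replace momentum in descent methods for smooth convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The memoryless quasi-Newton method based on the Dennis–Wolkowicz weak secant relation corrects a gradient step by a multiple of the latest gradient difference. This article bounds what such corrections can achieve. We allow a nonnegative gradient step, arbitrary real multiples of the last $m$ gradient differences, and momentum with coefficients in $[0,1]$ that is at least halved in every $m$ steps. For each $T\ge m$ we construct a convex function with $L$-Lipschitz gradient, in dimension polynomial in $T$. On it, any $T$ such steps that satisfy the Armijo condition leave an error of order at least $LR^2/(m^{2/3}T^{4/3}\log^4T)$, where $R$ bounds the initial distance to a minimizer. If the iterates are only required to stay in the initial level set, we obtain $LR^2/(m^{1/2}T^{3/2}\log^4T)$. Both bounds hold even when the coefficients are chosen with complete knowledge of the function. Under either condition, the optimal rate $O(LR^2/T^2)$ therefore requires $m$ to be of order $T$, up to logarithms. The bounds concern the convex class, not the condition number of strongly convex problems.

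**Keywords:** Quasi-Newton-type methods; Weak secant relations; Limited memory; Armijo line search; Lower complexity bounds

## 1 Introduction

We study how fast quasi-Newton-type methods with little storage can solve

$$\min f(x),\qquad x\in\mathbb R^n. \tag{1.1}$$

Here $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f^*$ within distance $R$ of the starting point $x_0$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A quasi-Newton step is $s_k=-\alpha_kH_kg_k$, with $H_k$ positive definite and $\alpha_k>0$. It is commonly required to satisfy the condition of Armijo [2],

$$f(x_{k+1})\le f(x_k)+c_1g_k^\top s_k,\qquad 0<c_1<1. \tag{1.2}$$

Dennis and Wolkowicz [3] relaxed the secant equation to the scalar relation

$$y_{k-1}^\top H_ky_{k-1}=y_{k-1}^\top s_{k-1}. \tag{1.3}$$

Lim and Leong [9] imposed (1.3) on a least change from $\theta_kI$. The resulting memoryless method, QNWS1, takes steps of the form

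$$s_k=-\alpha_k\theta_kg_k+\gamma_ky_{k-1}. \tag{1.4}$$

They proved convergence for strongly convex functions and reported good numerical results. They also suggested that other choices of $\theta_k$ and other line searches could improve the method.

How far can such improvements go? The optimal rate $O(LR^2/T^2)$ is attained by the method of Nesterov [11], whose steps combine $g_k$, $y_{k-1}$ and the momentum $s_{k-1}$. We ask whether the curvature information in the gradient differences can do the work of the momentum. To cover every tuning of (1.4), and its limited-memory versions, we use the following class.

**Definition 1.1** A sequence $x_0,\dots,x_T$ is a *run with memory $m$* if

$$s_k=-h_kg_k+\beta_ks_{k-1}+\sum_{i=1}^m\gamma_{ki}\,y_{k-i},\qquad 0\le k<T, \tag{1.5}$$

where vectors with negative index are zero, the $\gamma_{ki}$ are arbitrary real numbers, and

$$h_k\ge0,\qquad 0\le\beta_k\le1,\qquad\text{any } m \text{ consecutive } \beta_k \text{ have product at most } \tfrac12. \tag{1.6}$$

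Nothing is assumed about how the coefficients are found, and trial points of a line search are not counted. Besides (1.2), we consider the weaker requirement

$$f(x_k)-f^*\le B\,\bigl(f(x_0)-f^*\bigr),\qquad 0\le k\le T. \tag{1.7}$$

With $B=1$, this holds for every descent method and for nonmonotone line searches such as that of [4].

For $T\ge2$ and $1\le m\le T$, Theorems 3.1 and 3.2 each give one function on which every run with memory $m$ obeys the corresponding bound

$$\min_{k\le T}f(x_k)-f^*\ \ge\ \frac{c\,LR^2}{\log^4T}\times\begin{cases}B^{-1/4}\,m^{-1/2}\,T^{-3/2}&\text{under (1.7), for } 1\le B\le T^2,\\ c_1^{1/3}\,m^{-2/3}\,T^{-4/3}&\text{under (1.2).}\end{cases}$$

Throughout, $c$ denotes a positive absolute constant.

The closest earlier results concern gradient descent, where $\beta_k=\gamma_{ki}=0$. Altschuler and Parrilo [1] obtained the exponent $\log_2(1+\sqrt2)$ with predetermined step lengths. Lower bounds by Ma and Chen [10], Jung et al. [6], Ye and Liu [15], and Jeong and Hong [5] culminated in a proof that this exponent is optimal for predetermined steps. Adaptive steps can beat it [16]. Tsai et al. [14] proved a $T^{-4/3}$ bound for predetermined positive schedules that must perform well at every iteration. Related bounds for deterministic adaptive scalar steps appear in [17].

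For methods with memory, Kuruzov et al. [8] studied exact minimization over the last $m$ gradients and steps on strongly convex functions. They showed that it accelerates only when $m$ is at least of the order of the square root of the condition number. There the coefficients are fixed by the exact minimization. To our knowledge, no bound beyond the classical $\Omega(T^{-2})$ was known for (1.5) with free coefficients, even in the case (1.4).

The arguments for gradient descent do not carry over. On a quadratic, (1.5) no longer gives a product of factors $1-h_k\lambda$. Moreover, if the iterates lie on the line $x_k=x_0-t_kg_0$, then

$$g_0=g_k-\frac{t_k}{t_k-t_{k-1}}\,y_{k-1}.$$

So (1.4) can keep an old direction indefinitely and cut a long step into short ones. A correction can also cancel an overshoot as soon as it occurs.

Our proof rests on the fact that gradient differences cause no motion in a direction along which the gradient has a constant component. We build a function with many such directions, each available for a limited number of iterations. If the method advances too fast, its displacement in one direction switches on a force twice as large in the next.

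Three ingredients come from earlier work. The chains of coordinates are those of Nesterov [12]. Limiting long steps by a sudden rise of the function follows [7, 14]. Overshoots are also chained in [6, 10, 15], on functions tailored to a given schedule.

Section 2 places the weak secant methods in the class (1.5) and constructs the function. Section 3 proves the lower bounds, and Sect. 4 compares them with Nesterov's method.

## 2 Weak secant updates and a worst-case function

We first check that (1.5) contains the least-change methods based on (1.3), with any number $m$ of stored pairs.

**Lemma 2.1** *Let $n>m$. Let $H_k$ minimize $\|H-\theta_kI\|_F$ over the symmetric matrices with prescribed values for some of the numbers $y_a^\top Hy_b$, where $k-m\le a,b<k$. If $H_k$ is positive definite and $\alpha_k>0$, then $s_k=-\alpha_kH_kg_k$ has the form (1.5) with $h_k=\alpha_k\theta_k>0$ and $\beta_k=0$.*

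*Proof* Let $\Pi$ be the orthogonal projector onto the span of $y_{k-m},\dots,y_{k-1}$, and let $E=H_k-\theta_kI$. Replacing $E$ by $\Pi E\Pi$ preserves the constraints, and it strictly decreases the norm unless $E=\Pi E\Pi$. Hence $E=\Pi E\Pi$, and $Eg_k$ lies in that span. Since $\Pi\ne I$, the number $\theta_k$ is an eigenvalue of $H_k$, so it is positive. □

With a run we associate the scalars

$$\delta_{-1}=0,\qquad \delta_k=h_k+\beta_k\delta_{k-1},\qquad t_0=0,\qquad t_{k+1}=t_k+\delta_k. \tag{2.1}$$

By (1.6), the sequence $t_k$ is nondecreasing. It is the distance that the same coefficients would cover on a linear function of unit slope.

**Lemma 2.2** *If a vector $\phi$ satisfies $\phi^\top g_p=-1$ for $\max(0,k-m)\le p\le k$, then*

$$\phi^\top s_k-\delta_k=\beta_k\,(\phi^\top s_{k-1}-\delta_{k-1}). \tag{2.2}$$

*In particular, if $\phi^\top g_p=-1$ for all $p<k$, then $\phi^\top(x_k-x_0)=t_k$.*

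*Proof* The vector $\phi$ is orthogonal to every gradient difference in (1.5). Hence $\phi^\top s_k=h_k+\beta_k\phi^\top s_{k-1}$, and subtracting (2.1) gives (2.2). The last claim follows by induction. □

We now construct the function. Its parameters are positive integers $\ell$, $r$ and $K\ge64\ell^2$, and a number $\varepsilon\in[\ell^{-1/2},1]$.

Let $A$ be the $\ell\times\ell$ matrix given by $(Av)_p=v_p-v_{p+1}$, where $v_{\ell+1}=0$. Let $\mathbf 1$ be the vector of ones. Then $A^\top A$ is tridiagonal, and

$$\|A\|\le2,\qquad\|A^{-1}\|\le\ell,\qquad A^\top\mathbf 1=e_1,\qquad\mathbf 1^\top A^\top Av=v_\ell. \tag{2.3}$$

Also $v_1=\sum_p(Av)_p$ and $\mathbf 1^\top v=\sum_pp\,(Av)_p$. So if $v$ vanishes beyond its first $q$ entries, then

$$|v_1|\le q^{1/2}\|Av\|,\qquad|\mathbf 1^\top v|\le q^{3/2}\|Av\|. \tag{2.4}$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Fix an integer $Q\ge32$ with $|\chi''|+3|\chi'|\le Q/2$ everywhere. Thus $Q$ is an absolute constant. For $z=(\xi,\eta,\zeta^0,\dots,\zeta^{r-1})\in\mathbb R\times(\mathbb R^\ell)^{r+1}$, put

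$$\Phi(z)=\frac12\|z\|^2-\frac1{Q\sqrt\ell}\sum_{i=0}^{r-1}2^i\,\chi\!\left(\frac{\|z\|}{2^i}\right)\mathbf 1^\top\zeta^i. \tag{2.5}$$

The variable $x$ consists of $2K$ separate blocks, numbered $j=0,\dots,2K-1$. Block $j$ has the form $x^{(j)}=(w,u,v^0,\dots,v^{r-1})\in\mathbb R\times(\mathbb R^\ell)^{r+1}$. For this block, define

$$\xi=\max\{0,\ \varepsilon(w-j)-u_1\},\qquad z=(\xi,Au,Av^0,\dots,Av^{r-1}),\qquad N=\|z\|.$$

Finally, let

$$f_j(x^{(j)})=-w+\Phi(z),\qquad f(x)=\sum_{j=0}^{2K-1}f_j(x^{(j)}). \tag{2.6}$$

**Lemma 2.3** *The function (2.6) has the following properties.*

1. *It is convex, and its gradient is $9$-Lipschitz. At each point there is a scalar $\sigma$, depending on the block, such that*

$$\begin{aligned}\partial_wf_j&=-1+\sigma\varepsilon\xi,\qquad\nabla_uf_j=\sigma\,(A^\top Au-\xi e_1),\\ \nabla_{v^i}f_j&=\sigma A^\top Av^i-\frac{2^i\chi(N/2^i)}{Q\sqrt\ell}\,e_1.\end{aligned} \tag{2.7}$$

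2. *It has a minimizer $x^*$ with $\|x^*\|^2\le18K^3$, and $f(0)-f^*\le3K^2$.*

3. *For every set $S$ of blocks, $f(x)-f^*\ge\sum_{j\in S}(f_j(x^{(j)})+j)$. If block $j$ has $N\ge16\ell$, then $f_j(x^{(j)})+j\ge N^2/8$.*

*Proof* The linear function $\psi(z)=\mathbf 1^\top\zeta^i/\sqrt\ell$ has a gradient $e$ of unit length. The Hessian of $2^i\chi(\|z\|/2^i)\psi(z)$ vanishes outside the shell $2^{i-1}<\|z\|<2^i$. In that shell, with $\hat z=z/\|z\|$, it equals

$$\frac{\psi}{2^i}\,\chi''\,\hat z\hat z^\top+\frac{\psi}{\|z\|}\,\chi'\,(I-\hat z\hat z^\top)+\chi'\,(\hat ze^\top+e\hat z^\top).$$

Since $|\psi|\le\|z\|$, its norm is at most $|\chi''|+3|\chi'|\le Q/2$. The shells are disjoint, so $\frac12I\preceq\nabla^2\Phi\preceq\frac32I$. Both $\Phi$ and $\nabla\Phi$ vanish at $0$, and therefore $\Phi(z)\ge\|z\|^2/4$.

The function $\Phi$ is convex and even in its first argument. Hence

$$\Phi(\max\{0,a\},\cdot)=\min_{a'\ge a}\Phi(a',\cdot)$$

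is jointly convex. Because $\partial_\xi\Phi=0$ at $\xi=0$, this function is differentiable. Its gradient is $\nabla\Phi(\max\{0,a\},\cdot)$, which is $\frac32$-Lipschitz. In (2.6) it is composed with an affine map whose linear part has squared norm at most $6$. This gives convexity and the constant $9$.

By (2.5), $\nabla\Phi(z)$ is a scalar multiple $\sigma z$ of $z$, minus the vector $2^i\chi(N/2^i)\mathbf 1/(Q\sqrt\ell)$ in each component $\zeta^i$. The chain rule and (2.3) now give (2.7).

By (2.4) and the Cauchy–Schwarz inequality,

$$w-j\le\frac{\xi+u_1}{\varepsilon}\le\frac{\sqrt{\ell+1}}{\varepsilon}\,N\le2\ell N.$$

It follows that

$$f_j+j\ge\tfrac14N^2-2\ell N\ge-4\ell^2. \tag{2.8}$$

On a sublevel set of $f_j$, (2.8) bounds $N$, and hence $u$ and the $v^i$. Also $-f_j\le w\le j+2\ell N$. So $f_j$ has a minimizer. Taking $w=j$ and all other variables zero shows that $\min f_j\le-j$. Together with (2.8), this proves part 3.

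At a minimizer, (2.8) gives $N\le8\ell$. Thus $j\le w\le j+16\ell^2$, and the other variables have norm at most $8\ell^2$. The whole block has norm at most $j+24\ell^2\le3K$, so $\|x^*\|^2\le18K^3$. Finally $f(0)=0$, and $-f^*\le\sum_j(j+4\ell^2)\le3K^2$. □

## 3 Convergence analysis

Given integers $T\ge2$ and $1\le m\le T$, let $r$ be the least positive integer with

$$2^r\ge400\,Q\,r^2T^3,$$

and put $M=3rm$. Then $r=O(\log T)$. The three lemmas below use the following setting.

**Assumption 3.1**

1. The function $f$ is given by (2.6), with $M\le\ell\le T$ and

$$\Delta=2Q\ell^2,\qquad\Lambda=9r^2\Delta,\qquad K=2\lceil T/\ell\rceil\Lambda.$$

2. The sequence $x_0=0,x_1,\dots,x_T$ is a run with memory $m$ on $f$.
3. The run satisfies (1.7) for some $B\in[1,T^2]$.

These choices give

$$K\le72\,Q\,r^2\ell\,T. \tag{3.1}$$

When a block is fixed, we write $N_k$ for its value of $N$ at $x_k$. In every block,

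$$N_k<2^r,\qquad0\le k\le T. \tag{3.2}$$

Indeed, $2^r\ge16\ell$. If (3.2) failed, Lemma 2.3 and (3.1) would give

$$f(x_k)-f^*\ge4^r/8\ge20000\,Q^2r^4T^6>3BK^2,$$

contrary to (1.7).

The first lemma describes how the run enters a block. Let $k(j)$ be the first index with $t_k>j$, or $\infty$ if there is none.

**Lemma 3.1** *Under Assumption 3.1, block $j$ of $x_k$ equals $(t_k,0,\dots,0)$ for $k\le k(j)$. If $k=k(j)+q\le T$ with $0\le q<\ell$, then $u$ and all $v^i$ vanish at $x_k$ beyond their first $q$ entries, and*

$$t_k-j\le\left(\frac{\sqrt{q+1}}{\varepsilon}+\varepsilon q^{3/2}\right)N_k. \tag{3.3}$$

*Proof* At a point $(t,0,\dots,0)$ with $t\le j$, the gradient of $f_j$ is $(-1,0,\dots,0)$. The first claim follows by induction from (1.5) and (2.1).

Each iterate lies in the span of the earlier gradients. By (2.7), if $u$ and the $v^i$ vanish beyond entry $q$, the corresponding parts of the gradient vanish beyond entry $q+1$. This proves the second claim.

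By (2.3) and (2.7),

$$\partial_wf_j+\varepsilon\,\mathbf 1^\top\nabla_uf_j=-1+\varepsilon\sigma u_\ell.$$

This equals $-1$ at $x_0,\dots,x_k$, since $u_\ell=0$ there. Lemma 2.2 gives $t_k=w+\varepsilon\mathbf 1^\top u$ at $x_k$. Now use $w-j\le(\xi+u_1)/\varepsilon$, (2.4) and the Cauchy–Schwarz inequality. □

Call an interval $I$ *regular* if $[t_k,t_{k'}]\cap I$ has length at most $\Delta$ whenever $0\le k<k'\le T$ and $k'-k\le M$. The next lemma is the main step. It shows that a regular interval cannot be crossed quickly, whatever the coefficients $\gamma_{ki}$ are.

**Lemma 3.2** *Under Assumption 3.1, let $j$ be a block such that $I=[j,j+\Lambda]$ is regular and $t_T\ge j+\Lambda$. Then more than $\ell$ indices $k$ satisfy $j<t_k<j+\Lambda$.*

*Proof* Let $\mathcal K$ be the set of these indices, and suppose that $|\mathcal K|\le\ell$.

Every closed interval of length $\Delta$ in the interior of $I$ contains some $t_k$, since otherwise a single step would violate regularity. In particular, $\mathcal K$ is a nonempty set of consecutive indices starting at $k(j)$. By Lemma 3.1, in block $j$ we have $v^i_\ell=0$ at $x_k$ for all $k\in\mathcal K$ and all $i$.

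Say that an index $k$ *has level $i$* if $N_k\ge2^i$. Say that level $i$ *holds on* an interval if every $k$ with $t_k$ in that interval has level $i$. Level $i+1$ implies level $i$. By (3.2) and the preceding paragraph,

$$\text{level } r \text{ holds on no closed interval of length } \Delta \text{ in the interior of } I. \tag{3.4}$$

*Claim.* Let $0\le i<r$, and suppose that level $i$ holds on $[a,b]\subset(j,j+\Lambda)$, where $b-a\ge5\Delta$. Then level $i+1$ holds on $[a+\Delta,\,b-4\Delta]$ or on $[b,\,j+\Lambda)$.

To prove the claim, let $\phi$ be the vector representing the linear function $\phi^\top x=Q\sqrt\ell\,2^{-i}\,\mathbf 1^\top v^i$ of block $j$. Put $P_k=\phi^\top x_k$. By (2.4),

$$|P_k|\le\Delta\,N_k/2^{i+1}. \tag{3.5}$$

By (2.3) and (2.7), $\phi^\top g_k=-1$ whenever $k\in\mathcal K$ has level $i$.

Let $k_1$ and $k_2$ be the first indices with $t_k\ge a$ and $t_k\ge a+\Delta$, respectively. The interval $[t_{k_1-1},t_{k_2}]$ meets $I$ in a length greater than $\Delta$. Regularity therefore gives $k_2\ge k_1+M$. It also gives $t_{k_2}\le a+2\Delta$, so $k_2\in\mathcal K$. Put

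$$E_p=P_{p+1}-P_p-\delta_p,\qquad\tau=t_{k_2}-P_{k_2}.$$

From (3.2), (3.5) and regularity,

$$|E_{k_1+m-1}|\le2^r\Delta+\Delta\le2^{r+1}\Delta.$$

Now let $k\in\mathcal K$ with $k\ge k_2$, and suppose that all of $k_1,\dots,k-1$ have level $i$. Lemma 2.2 gives $E_p=\beta_pE_{p-1}$ for $k_1+m\le p<k$. When $p\ge k_2$, this recursion has been applied at least $M-m\ge2rm$ times. By (1.6),

$$|E_p|\le2^{-2r}\,2^{r+1}\Delta,\qquad k_2\le p<k.$$

There are at most $\ell$ such terms, and $2\ell\le2^r$. Summing them gives $|P_k-(t_k-\tau)|\le\Delta$. With (3.5), we conclude for every such $k$ that

$$|t_k-\tau|\ge2\Delta\quad\Longrightarrow\quad k\text{ has level } i+1. \tag{3.6}$$

*Case I: $\tau>b-2\Delta$.* Let $t_k\in[a+\Delta,b-4\Delta]$. Then $k\ge k_2$, the indices $k_1,\dots,k-1$ have level $i$, and $\tau-t_k>2\Delta$. So $k$ has level $i+1$ by (3.6).

*Case II: $\tau\le b-2\Delta$.* Take the indices $k\in\mathcal K$ with $t_k\ge b$ in increasing order. Each index $p$ with $k_1\le p<k$ either has $t_p\in[a,b]$ or has already been shown to have level $i+1$. In both cases it has level $i$. Since $t_k-\tau\ge2\Delta$, (3.6) shows that $k$ has level $i+1$.

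This proves the claim.

Next put $a_i=j+(1+6ri)\Delta$. We show by induction that level $i$ holds on $[a_i,j+\Lambda)$ for $0\le i\le r$.

For $i=0$, let $t_k\in[a_0,j+\Lambda)$. Then (3.3) and $\ell^{-1/2}\le\varepsilon\le1$ give $N_k\ge\Delta/(2\ell^{3/2})\ge1$.

Suppose the statement holds for some $i<r$. Apply the claim to $[a_i,a_{i+1}]$, which has length $6r\Delta$. As long as the first alternative occurs and the level is below $r$, apply the claim again to the smaller interval at the next level. Each application shortens the interval by $5\Delta$, and there are at most $r$ of them, so the length requirement is always met.

If the first alternative occurred every time, level $r$ would hold on an interval of length at least $r\Delta$, contrary to (3.4). Hence the second alternative occurs at some stage, with a right endpoint $b\le a_{i+1}$. Thus level $i+1$ holds on $[a_{i+1},j+\Lambda)$, and the induction is complete.

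In particular, level $r$ holds on $[a_r,j+\Lambda)$. This interval has length $(3r^2-1)\Delta\ge2\Delta$, which contradicts (3.4). □

Divide $[0,K]$ into the $K/\Lambda$ intervals $I_p=[p\Lambda,(p+1)\Lambda]$.

**Lemma 3.3** *Under Assumption 3.1, if at least half of the intervals $I_p$ are regular, then $f(x_k)-f^*\ge K^2/4$ for all $k\le T$.*

*Proof* At least $\lceil T/\ell\rceil$ intervals are regular. If $t_T\ge K$, Lemma 3.2 would place more than $T$ of the numbers $t_1,\dots,t_T$ in their disjoint interiors. Hence $t_T<K$.

By Lemma 3.1, every block $j\ge K$ then has $f_j=-t_k$ at $x_k$. Part 3 of Lemma 2.3 gives

$$f(x_k)-f^*\ge\sum_{j=K}^{2K-1}(j-K)\ge K^2/4.\qquad\square$$

To obtain prescribed values of $L$ and $R$, replace $f$ by $\frac L9\lambda^2f(x/\lambda)$, where $\lambda^2=R^2/(18K^3)$. Runs correspond under this scaling, and (1.2), (1.6) and (1.7) are preserved. The conclusion of Lemma 3.3 becomes $f(x_k)-f^*\ge LR^2/(648K)$. By (3.1),

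$$\min_{k\le T}f(x_k)-f^*\ge\frac{c\,LR^2}{r^2\ell\,T}. \tag{3.7}$$

If the value of $\ell$ chosen below exceeds $T$, we use the classical bound instead [12, Theorem 2.1.7]. It provides a convex quadratic in dimension $2T+1$, with $L$-Lipschitz gradient and $\|x_0-x^*\|=R$. On it, every sequence with $x_k\in x_0+\operatorname{span}\{g_0,\dots,g_{k-1}\}$ satisfies

$$f(x_k)-f^*\ge\frac{3LR^2}{32(T+1)^2},\qquad k\le T.$$

This implies (3.7) when $\ell>T$. In both proofs we may therefore assume $\ell\le T$.

**Theorem 3.1** *Let $T\ge2$, $1\le m\le T$, $1\le B\le T^2$ and $L,R>0$. There are a convex function $f$ with $L$-Lipschitz gradient, in dimension $O(T^3\log^3T)$, and a point $x_0$ within distance $R$ of a minimizer, with the following property. Every run with memory $m$ from $x_0$ that satisfies (1.7) has*

$$\min_{k\le T}f(x_k)-f^*\ge\frac{c\,LR^2}{B^{1/4}\,m^{1/2}\,T^{3/2}\log^4T}.$$

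*Proof* Take

$$\ell=\bigl\lceil12\,r\,B^{1/4}(MT)^{1/2}\bigr\rceil,\qquad\varepsilon=M^{-1/2}.$$

Since $\ell\le T$, we have $\ell^2\ge MT\ge M\ell$. Thus $\ell\ge M$ and $\varepsilon\ge\ell^{-1/2}$, and Assumption 3.1 holds. We show that every $I_p$ is regular.

Otherwise there are indices $k<k'\le k+M$ and an interval $[a,a+\Delta]\subset[t_k,t_{k'}]\cap[0,K]$. The interval $[a,a+\Delta/2]$ contains at least $\Delta/2$ integers $j$. For each of them $k<k(j)\le k'$, so $k'=k(j)+q$ with $0\le q<M$.

The factor in (3.3) is then at most $2M$. Hence in block $j$,

$$N_{k'}\ge\frac{\Delta}{4M}=\frac{Q\ell^2}{2M}\ge16\ell.$$

Summing over these blocks with Lemma 2.3, and using $Q\ge32$ and (3.1), we get

$$f(x_{k'})-f^*\ge\frac{\Delta^3}{256M^2}\ge\frac{Q^2\ell^6}{M^2}\ge12^4\,BQ^2r^4\ell^2T^2>3BK^2.$$

This contradicts (1.7). Therefore Lemma 3.3 applies and (3.7) holds. Substituting $\ell$, $M=3rm$ and $r=O(\log T)$ completes the proof. □

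The Armijo condition limits the total effect of the long steps, and not only the effect of each one. This gives a stronger bound.

**Theorem 3.2** *Let $T\ge2$, $1\le m\le T$, $0<c_1<1$ and $L,R>0$. There are a convex function $f$ with $L$-Lipschitz gradient, in dimension $O(T^3\log^3T)$, and a point $x_0$ within distance $R$ of a minimizer, with the following property. Every run with memory $m$ from $x_0$ whose steps satisfy (1.2) has*

$$\min_{k\le T}f(x_k)-f^*\ge\frac{c\,c_1^{1/3}\,LR^2}{m^{2/3}\,T^{4/3}\log^4T}.$$

*Proof* Take

$$\ell=\bigl\lceil20\,(r^4M^2T/c_1)^{1/3}\bigr\rceil,\qquad\varepsilon=1.$$

Since $\ell\le T$, we have $\ell^3\ge M^2\ell$, so $\ell\ge M$.

Convexity and (1.2) give $g_k^\top s_k\le c_1g_k^\top s_k$. Hence $g_k^\top s_k\le0$, the function values do not increase, and Assumption 3.1 holds with $B=1$. Put

$$D_k=f(x_{k+1})-f(x_k)-g_k^\top s_k.$$

Then $D_k\le-g_k^\top s_k\le(f(x_k)-f(x_{k+1}))/c_1$, and so

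$$\sum_{k<T}D_k\le3K^2/c_1. \tag{3.8}$$

Each $D_k$ is a sum of nonnegative contributions from the blocks. Suppose that $[t_k,t_{k+1}]\cap I_p=[a,a+h]$ with $h\ge2$. The interval $[a,a+h/2]$ contains at least $h/4$ integers $j$, and each has $k(j)=k+1$.

By Lemma 3.1, such a block moves from $(t_k,0,\dots,0)$ to $(t_{k+1},0,\dots,0)$. It contributes $\frac12(t_{k+1}-j)^2\ge h^2/8$ to $D_k$. Together these blocks contribute at least $h^3/32$. Different pairs $(k,p)$ use different blocks.

If $I_p$ is not regular, some set of at most $M$ steps covers a length greater than $\Delta$ in it. The pieces shorter than $2$ have total length at most $2M\le\Delta/2$. The other pieces have total length at least $\Delta/2$, so the cubes of their lengths sum to at least $\Delta^3/(8M^2)$. Thus $I_p$ contributes at least $\Delta^3/(256M^2)$ to the sum in (3.8).

If more than half of the intervals were not regular, $Q\ge32$ and (3.1) would give

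$$\sum_{k<T}D_k>\frac K{2\Lambda}\cdot\frac{\Delta^3}{256M^2}=\frac{KQ^2\ell^4}{1152\,r^2M^2}\ge\frac{222\,KQr^2\ell T}{c_1}>\frac{3K^2}{c_1}.$$

This contradicts (3.8). Hence Lemma 3.3 applies, and substituting $\ell$ and $M$ in (3.7) completes the proof. □

Solving the two bounds for $m$ gives the memory needed for the optimal rate.

**Corollary 3.1** *Let $T\ge2$ and $1\le m\le T$. Suppose that on every problem (1.1), in every dimension, a method produces a run with memory $m$ and*

$$\min_{k\le T}f(x_k)-f^*\le CLR^2/T^2.$$

1. *If its runs satisfy (1.7) with $1\le B\le T^2$, then $m\ge c\,T/(C^2B^{1/2}\log^8T)$.*
2. *If its steps satisfy (1.2), then $m\ge c\,c_1^{1/2}\,T/(C^{3/2}\log^6T)$.*

The case $m=1$ includes QNWS1 with any positive $\theta_k$ and any positive step lengths. Its worst-case exponent is therefore at most $4/3$ under any Armijo line search. It is at most $3/2$ under any line search that keeps the iterates in the initial level set. By Lemma 2.1, storing any fixed number of weak secant relations of type (1.3) does not lift these limits.

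## 4 Comparison with Nesterov's method

We now check that the obstruction in Theorem 3.1 is the short memory, and not condition (1.7). Nesterov's method starts from $z_0=x_0$ and sets

$$z_{k+1}=x_k-\frac1Lg_k,\qquad x_{k+1}=z_{k+1}+\beta_k(z_{k+1}-z_k),\qquad\beta_k=\frac k{k+3}.$$

It satisfies $f(z_T)-f^*\le2LR^2/(T+1)^2$ [11, 13]. We take $\beta_{T-1}=0$ in the last step, so that $x_T=z_T$. Eliminating $z_k$ gives

$$s_k=-\frac1Lg_k+\beta_ks_{k-1}-\frac{\beta_k}Ly_{k-1}. \tag{4.1}$$

This is a run with memory $m=T$. Unrolling (4.1) also writes it in the form (1.5) without momentum, with all earlier gradient differences and a positive gradient step.

Convexity and the Lipschitz condition give

$$f(z_{k+1})+\frac L2\|z_{k+1}-z_k\|^2\le f(z_k)+\frac L2\|x_k-z_k\|^2.$$

Since $\beta_k\le1$, the quantity $f(z_k)+\frac L2\|x_k-z_k\|^2$ does not increase. Using $\|\nabla f(z_k)\|^2\le2L(f(z_k)-f^*)$, we obtain

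$$f(x_k)-f^*\le2\bigl(f(z_k)-f^*\bigr)+L\|x_k-z_k\|^2\le2\bigl(f(x_0)-f^*\bigr).$$

Thus (1.7) holds with $B=2$. For this value of $B$, part 1 of Corollary 3.1 is sharp up to the logarithmic factor: memory $T$ suffices, and memory of order $T/\log^8T$ is necessary.

The method (4.1) stores only a few vectors, because its memory is carried by momentum coefficients close to one. Theorem 3.1 shows that under (1.6) and (1.7), with fixed $B$, no choice of the coefficient of $y_{k-1}$ compensates for momentum that stays bounded away from one.

## 5 Conclusion

Least-change methods that restart from a scaled identity and use the Dennis–Wolkowicz relation correct the gradient only by gradient differences. If their iterates stay in the initial level set and the number of stored differences is fixed, they miss the optimal smooth convex rate by a polynomial factor. This holds for every positive scaling parameter and every such line search. To reach the optimal rate they must store a number of differences that is nearly linear in the number of iterations.

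Several questions remain open.

- For fixed $m$, we do not claim that the exponents $3/2$ and $4/3$ are sharp.
- The proof needs $h_k\ge0$ and a bound on how far the function value may rise.
- The function (2.6) is not strongly convex, so the theorems give no bound in terms of a condition number.
- The second method of Lim and Leong, QNWS2, and limited-memory BFGS are not covered, because their coefficients of earlier steps need not satisfy (1.6).

The directions of QNWS2 use the same three vectors as (4.1). Of the two methods in [9], it is therefore the only one that our bounds leave as a candidate for the optimal rate.
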